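\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{A Sharp One-Sided Rényi Entropy Power Inequality for Orders Slightly Above One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shannon's entropy power is superadditive over independent summands, whereas the Rényi entropy power $N_\alpha$ is not. We study the largest constant $c$ for which $N_\alpha(X+Y)\ge N_\alpha(X)+cN_\alpha(Y)$ holds for all independent random vectors in $\R^n$. For every $n$, we determine this constant on an interval of orders $1<\alpha<\alpha_n$, whose right endpoint is not explicit. It equals $r_{\alpha,n}/(nb_{\alpha,n})$, where $r_{\alpha,n}$ is the optimal constant in the Rényi-entropic isoperimetric inequality and $b_{\alpha,n}$ is the maximal entropy power at identity covariance. No condition is imposed on the two laws, and Shannon's inequality is recovered as $\alpha\downarrow1$. For every finite order $\alpha>1$, we show that the same constant is optimal in the limit $N_\alpha(Y)/N_\alpha(X)\to0$. The main proof lifts a hypothetical extremal pair to dimension $n+2$, where its Euler--Lagrange equations become identities between scalar Stein kernels.
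\end{abstract}

\section{Introduction}

Let $X$ be a random vector in $\R^n$ with density $f$, and let $1<\alpha<\infty$. Its Rényi entropy power, Rényi--Fisher information, and second moment are
\[
N_\alpha(X):=\Big(\int f^\alpha\Big)^{-\frac{2}{n(\alpha-1)}},\qquad
I_\alpha(X):=\frac4\alpha\,\frac{\int|\nabla f^{\alpha/2}|^2}{\int f^\alpha},\qquad
\sigma_2(X):=\int|x|^2f .
\]
We also write $N_\alpha(f)$, and so on. If $X$ has no density in $L^\alpha$, we put $N_\alpha(X)=0$. The Shannon entropy power $N_1$ and the Fisher information $I_1$ correspond to the limit $\alpha\downarrow1$. For independent $X$ and $Y$, the entropy power inequality (EPI) of Shannon and Stam \cite{stam} reads
\begin{equation}\label{eq:shannon}
N_1(X+Y)\ge N_1(X)+N_1(Y).
\end{equation}

For $\alpha>1$ the analogue of \eqref{eq:shannon} is false \cite{BM,WY}, and several substitutes are known. Bobkov and Chistyakov \cite{BC} and Ram and Sason \cite{RS} placed a factor in front of the right hand side. Bobkov and Marsiglietti \cite{BM} and Li \cite{Li} raised the entropy powers to an exponent. All these results come from the sharp Young inequality and interpolation. Wu and Li \cite{WL} recently showed that the constants of \cite{BC,RS,Li} are the best ones valid in all dimensions simultaneously, and that those of \cite{RS,Li} are not optimal in any fixed dimension. In fixed dimension, optimal constants are available at $\alpha=\infty$ \cite{MMX}. At finite orders a basic obstacle is that the minimizers of $N_\alpha(X+Y)$, given $N_\alpha(X)$ and $N_\alpha(Y)$, are not known explicitly. The natural candidates proposed by Wang and Madiman \cite{WM} fail already for $n=1$ and $\alpha=2$ \cite{JLPP}.

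Our starting point is the work of Wu and Yu \cite{WY}. They studied the optimal constant in the Rényi-entropic isoperimetric inequality
\begin{equation}\label{eq:iso}
N_\alpha(f)I_\alpha(f)\ge r_{\alpha,n}\qquad(f^{\alpha/2}\in H^1),
\end{equation}
which is a sharp Gagliardo--Nirenberg inequality. Integrating it along the heat flow, they obtained the sharp bound
\begin{equation}\label{eq:WY}
N_\alpha(X+\sqrt tZ)\ge N_\alpha(X)+\frac{r_{\alpha,n}}{n}\,t
\end{equation}
for a standard Gaussian vector $Z$ independent of $X$. We ask what replaces \eqref{eq:WY} when the second summand is arbitrary, so that no semigroup is available.

The answer involves one more sharp inequality. Let $\mathfrak f_\alpha$ be the density proportional to $(1-|x|^2/R^2)_+^{1/(\alpha-1)}$ that has identity covariance, and let $b_{\alpha,n}:=N_\alpha(\mathfrak f_\alpha)$. The moment--entropy inequality \cite{CHV,LYZ} states that
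\begin{equation}\label{eq:moment}
N_\alpha(Y)\le b_{\alpha,n}\,\sigma_2(Y)/n .
\end{equation}
We define
\begin{equation}\label{eq:omega}
\omega_{\alpha,n}:=\frac{r_{\alpha,n}}{n\,b_{\alpha,n}} .
\end{equation}
Combining \eqref{eq:iso} and \eqref{eq:moment} gives the Cramér--Rao inequality $I_\alpha\sigma_2\ge n^2\omega_{\alpha,n}$; see \cite[Theorem 9]{WY}. As observed there, it is not sharp, because its two ingredients have different extremizers. In a sum $X+Y$, however, each summand can take one of the two extremal shapes. This makes $\omega_{\alpha,n}$ a candidate for the sharp constant in an EPI.

\subsection{Our Contributions}
\begin{enumerate}
\item For every dimension $n$, we prove that there is $\alpha_n>1$ such that, for $1<\alpha<\alpha_n$, the inequality
\[
N_\alpha(X+Y)\ge N_\alpha(X)+\omega_{\alpha,n}N_\alpha(Y)
\]
holds for all independent $X,Y$ in $\R^n$, and that $\omega_{\alpha,n}$ is the optimal constant (Theorem \ref{thm:main}). This is an exact statement at each order in the interval. The number $\alpha_n$ comes from a compactness argument, and we have no explicit value for it.
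\item For every $n$ and every finite $\alpha>1$, we prove that $\omega_{\alpha,n}$ is the optimal constant in the limit $N_\alpha(Y)/N_\alpha(X)\to0$, uniformly over the shapes of both summands (Theorem \ref{thm:small}).
\item Since $N_\alpha(X)$ has coefficient one, both results extend to any number of summands with no loss in the constant (Corollary \ref{cor:many}). In this form they imply \eqref{eq:WY} for the corresponding orders.
\end{enumerate}

\subsection{Organization}
Section \ref{sec:main} states the main theorem and reduces it to an estimate for extremal pairs. Section \ref{sec:est} gives bounds for such pairs that are uniform in the relative size of the summands, and Section \ref{sec:exp} uses them to prove the estimate. Section \ref{sec:small} treats small summands and sums of several vectors. Section \ref{sec:concl} lists what remains open. Standard facts are collected in the appendix.

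\section{Sharp one-sided entropy power inequality}\label{sec:main}

\begin{thm}\label{thm:main}
For every $n\ge1$ there is $\alpha_n>1$ with the following property. If $1<\alpha<\alpha_n$, then all independent random vectors $X,Y$ in $\R^n$ satisfy
\begin{equation}\label{eq:main}
N_\alpha(X+Y)\ge N_\alpha(X)+\omega_{\alpha,n}N_\alpha(Y).
\end{equation}
The inequality is strict when $N_\alpha(X),N_\alpha(Y)>0$, and it fails with any larger constant in place of $\omega_{\alpha,n}$.
\end{thm}

We have $1/\alpha\le\omega_{\alpha,n}\le1$ (Lemma \ref{lem:omega}), so \eqref{eq:main} tends to \eqref{eq:shannon} as $\alpha\downarrow1$. Writing $m=1/(\alpha-1)$, a Beta integral gives
\[
b_{\alpha,n}=\pi(n+2m+2)\Big(\frac{\Gamma(m+1)}{\Gamma(m+1+\frac n2)}\Big)^{2/n}\Big(1+\frac{n}{2m+2}\Big)^{2m/n}.
\]
On the line, the value of $r_{\alpha,1}$ in \cite[Theorem 1]{WY} then yields
\[
\omega_{\alpha,1}=\frac{m(m+\frac12)^2}{m+1}\Big(\frac{(2m+2)^2}{(2m+1)(2m+3)}\Big)^{2m+1}\frac{\Gamma(m+\frac12)^4}{\Gamma(m+1)^4}
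=1-\frac{(\alpha-1)^2}{2}+O\big((\alpha-1)^3\big).
\]

The proof is by contradiction. If the strict inequality fails, there is an extremal pair, and \eqref{eq:iso} and \eqref{eq:moment} force its smaller member to satisfy $I_\alpha\sigma_2\ge n^2$. We show that the Euler--Lagrange equations force $I_\alpha\sigma_2<n^2$ when $\alpha$ is close to $1$. The margin vanishes with the relative size of the smaller summand, so all estimates must be uniform in that size.

From now on we write $\alpha=1+\eps$, $m=1/\eps$, $N=N_\alpha$, $b=b_{\alpha,n}$, and $\omega=\omega_{\alpha,n}$. ``Decreasing'' means radial and nonincreasing in the radius, and $B_R$ is the centered open ball of radius $R$. When indices $i$ and $j$ occur together, $\{i,j\}=\{1,2\}$. Up to the end of Section \ref{sec:exp} we assume $\eps\le1/10$.

\subsection{Extremal pairs}

Let
\[
\kappa:=\inf\frac{N(f_1*f_2)}{N(f_1)+\omega N(f_2)},
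\]
the infimum being over densities in $L^\alpha$. Convolution does not decrease $N$. Hence $\kappa\ge1/2$, and \eqref{eq:main} is trivial if $N(X)$ or $N(Y)$ vanishes. We call $(f_1,f_2)$ an \emph{extremal pair} if it attains $\kappa$, if $\kappa\le1$, if both densities are decreasing, and if $N(f_1)\ge N(f_2)$. For such a pair put $f_0=f_1*f_2$ and
\[
N_i=N(f_i),\quad v_i=\frac{f_i^\eps}{\int f_i^\alpha}\quad(i=0,1,2),\qquad
\theta_0=1,\quad\theta_1=\frac{\kappa N_1}{N_0},\quad\theta_2=\frac{\kappa\omega N_2}{N_0}.
\]
Then $\theta_1+\theta_2=1$ and $0<\theta_2\le1/2$. The next lemma follows the treatment of identically distributed summands by Jaye, Livshyts, Paouris, and Pivovarov \cite{JLPP}.

\begin{lem}\label{lem:EL}
Suppose that the strict form of \eqref{eq:main} fails for some pair with positive entropy powers. Then an extremal pair exists. Every extremal pair satisfies
\begin{equation}\label{eq:EL}
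\theta_iv_i=(\phi_i-\theta_j)_+,\qquad\text{where }\ \phi_i:=v_0*f_j .
\end{equation}
The functions $f_0,f_1,f_2,\phi_1,\phi_2$ are of class $C^6$, and $\{f_i>0\}=B_{R_i}$ with $R_0=R_1+R_2<\infty$.
\end{lem}

\begin{IEEEproof}
By assumption $\kappa\le1$. The quotient does not increase under rearrangement (Lemma \ref{lem:known}) or when the density with larger entropy power is placed first. This gives existence if $\kappa=1$.

If $\kappa<1$, take a minimizing sequence of decreasing densities with $1=N(f_1)\ge N(f_2)$. The quotient is at least $1/(1+N(f_2))$, so $N(f_2)$ stays away from $0$. Both densities are therefore dominated by $C\min(|x|^{-n},|x|^{-n/\alpha})$, which lies in $L^p$ for $p=2\alpha/(\alpha+1)$. By Helly's theorem a subsequence converges in $L^p$, and by Young's inequality the convolutions converge in $L^\alpha$. With $N$ defined by the same formula, Fatou's lemma shows that the limits have quotient at most $\kappa$ and masses $a_1,a_2\in(0,1]$. After normalizing their masses, the quotient is
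\[
\frac{N(f_1*f_2)}{a_2^{-2\alpha m/n}N(f_1)+\omega a_1^{-2\alpha m/n}N(f_2)}\le\kappa .
\]
This proves existence, after a further exchange if necessary.

Now replace $f_i$ by $(1-t)f_i+t\tilde f$, where $\tilde f\in L^\alpha$ is a density, and differentiate the logarithm of the quotient at $t=0$. We obtain $\int\tilde f\,(\phi_i-\theta_j-\theta_iv_i)\le0$, with equality for $\tilde f=f_i$. This is \eqref{eq:EL}.

As a convolution of functions in dual Lebesgue spaces, $\phi_i$ is continuous and vanishes at infinity. So $f_i$, a multiple of $(\phi_i-\theta_j)_+^m$, is continuous with compact support. It follows that $v_0$ has bounded variation, and hence $\phi_i$ has one more continuous derivative than $f_j$. Since $m\ge10$, iteration gives the stated regularity.
\end{IEEEproof}

\subsection{Lifting to dimension $n+2$}

Put $d=n+2$. We regard a radial function $a$ on $\R^n$ also as a radial function on $\R^d$ with the same profile, and we set $Da(r):=-a'(r)/r$. Convolution in $\R^d$ is denoted by $\star$. The passage from $a$ to $Da$ is classical. It expresses the fact that the uniform law on a ball in $\R^n$ is a marginal of the uniform law on a sphere in $\R^{n+2}$; see, e.g., \cite{KK}.

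\begin{lem}\label{lem:lift}
Let $a_1,a_2$ be compactly supported decreasing functions on $\R^n$ with absolutely continuous profiles, and let $a_2\in C^2$. Then $a_1$ is the marginal of $Da_1/2\pi$ on $\R^n$, and
\[
2\pi D(a_1*a_2)=Da_1\star Da_2,\qquad 2\pi\,(a_1*a_2)=a_1\star Da_2+Da_1\star a_2 .
\]
\end{lem}

\begin{IEEEproof}
Polar coordinates in $\R^2$ give the first assertion. Write the Fourier transform of $a_i$ in $\R^n$ as $A_i(|\eta|^2/2)$. By the first assertion, the transform of $Da_i/2\pi$ in $\R^d$ has the same profile $A_i$. Since $\nabla a_i=-x\,Da_i$, the transform of $a_i/2\pi$ in $\R^d$ has profile $-A_i'$. The profile belonging to $a_1*a_2$ is $A_1A_2$, so the two identities follow, the second by the product rule.
\end{IEEEproof}

Fix an extremal pair, and let $p_i=Df_i/2\pi$. These are probability densities on $\R^d$ with $p_0=p_1\star p_2$. Put $\Omega_i=\{p_i>0\}$. By \eqref{eq:EL} and Lemma \ref{lem:lift},
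\[
\{D\phi_i>0\}=\Omega_i+\Omega_j+\Omega_j,\qquad \Omega_i=B_{R_i}\cap\{D\phi_i>0\}.
\]
Since $\Omega_j+\Omega_j$ contains a ball around the origin, we get $\Omega_i=B_{R_i}$. Consequently $D\phi_i>0$ on the closure of $B_{R_i}$, and $\Omega_0=B_{R_0}$.

Let $\xi_1\sim p_1$ and $\xi_2\sim p_2$ be independent, and let $\xi_0=\xi_1+\xi_2$. For $i=0,1,2$ define on $B_{R_i}$
\[
V_i:=\alpha v_i,\qquad U_i:=\alpha m\theta_i\,Dv_i,\qquad T_i:=\frac{f_i}{\theta_iDf_i}=\frac{V_i}{U_i}.
\]
The same letters denote the random variables obtained by evaluating these functions at $\xi_i$. The functions $U_1,U_2$ are $C^1$ and positive up to the boundary, so $T_1,T_2$ are bounded. Since $xp_i=-\nabla(\theta_iT_ip_i)$, the function $\theta_iT_i$ is a scalar Stein kernel:
\begin{equation}\label{eq:stein}
\E[\xi_i\cdot\Psi(\xi_i)]=\theta_i\,\E[T_i\operatorname{div}\Psi(\xi_i)]\qquad(\Psi\in C^1).
\end{equation}
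Lemma \ref{lem:lift}, applied to $f_1*f_2$ and to $\phi_i=v_0*f_j$, gives together with \eqref{eq:EL}
\begin{align}
\E[U_0\mid\xi_i]&=U_i,\label{eq:U}\\
\E[\theta_1T_1+\theta_2T_2\mid\xi_0]&=T_0,\label{eq:T}\\
\E[V_0+\eps\theta_jU_0T_j\mid\xi_i]&=\alpha\theta_j+\theta_iV_i.\label{eq:V}
\end{align}
Identity \eqref{eq:T} is the usual addition rule for Stein kernels; cf.\ \cite{CFP}.

The marginal property for $f_i^\beta$, $\beta>0$, gives
\begin{equation}\label{eq:power}
\beta\,\E f_i(\xi_i)^{\beta-1}=\int_{\R^n}f_i^\beta .
\end{equation}
Also, $\E\psi(\xi_i)=\frac1n\int_{\R^n}|x|^2\psi\,Df_i$ for radial $\psi\ge0$, by polar coordinates. Hence
\begin{equation}\label{eq:means}
\E V_i=1,\qquad \E U_i=\frac{\theta_iI_\alpha(f_i)}{n},\qquad \E T_i=\frac{\sigma_2(f_i)}{n\theta_i}.
\end{equation}
In particular, \eqref{eq:U} implies $I_\alpha(f_0)=\theta_2I_\alpha(f_2)<\infty$. The following estimate is proved in Sections \ref{sec:est} and \ref{sec:exp}.

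\begin{prop}\label{prop:key}
Fix $n$, and suppose that extremal pairs exist along a sequence $\eps\to0$. Then, along this sequence,
\begin{equation}\label{eq:key}
1-\frac{I_\alpha(f_2)\sigma_2(f_2)}{n^2}=\frac d3\,\eps^2\theta_2\Big(1-\frac23\theta_2+o(1)\Big).
\end{equation}
\end{prop}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:iso} and \eqref{eq:moment}, every extremal pair satisfies
\[
\frac{I_\alpha(f_2)\sigma_2(f_2)}{n^2}=\frac{I_\alpha(f_0)}{n\theta_2}\cdot\frac{\sigma_2(f_2)}{n}\ge\frac{r_{\alpha,n}}{n\theta_2N_0}\cdot\frac{N_2}{b}=\frac1\kappa\ge1 .
\]
The right hand side of \eqref{eq:key} is eventually positive. So no extremal pair exists for small $\eps$, and Lemma \ref{lem:EL} gives the strict inequality. Optimality of the constant follows from Theorem \ref{thm:small}, whose proof is independent of the present one.
\end{IEEEproof}

\section{Uniform estimates for extremal pairs}\label{sec:est}

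In this section and the next, $(f_1,f_2)$ is an extremal pair and $\eps$ is small. Positive constants $c,C$, and the required smallness of $\eps$, depend only on $n$ and on the exponents being considered. They never depend on $\theta_2$. For a random variable $A$, we write $A=O_*(a)$ if for each $p<\infty$ we have $\|A\|_p\le C_pa$ once $\eps\le\eps(n,p)$.

\subsection{Heights, tails, and derivatives}

In this subsection we dilate the pair so that $N_0=1$. Then $\theta_i\le N_i\le4\theta_i$, and $v_i=g_i^\eps$ with $g_i:=N_i^{n/2}f_i$.

\begin{lem}\label{lem:size}
For $i=0,1,2$, we have $g_i\le C$, $V_i\le1+C\eps$, and
\[
|\xi_i|=O_*(\sqrt{\theta_i}),\qquad V_i-1=O_*(\eps),\qquad 1/V_i=O_*(1).
\]
\end{lem}

\begin{IEEEproof}
Let $\tilde f$ be uniform on $B_{|y|}$. The definition of $\kappa$ gives $N(f_1*\tilde f)\ge\theta_1+c|y|^2$. Since $\phi_2$ is decreasing, Hölder's inequality yields
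\begin{equation}\label{eq:phi}
\phi_2(y)\le\int\tilde f\phi_2\le\|f_1*\tilde f\|_\alpha\le(\theta_1+c|y|^2)^{-n\eps/(2\alpha)}.
\end{equation}
On $B_{R_i}$, the AM--GM inequality and Jensen's inequality give
\begin{equation}\label{eq:sub}
v_i^{\theta_i}\le\theta_j+\theta_iv_i=\phi_i\le(f_i*f_j*f_j)^\eps .
\end{equation}
Using $\theta_1^{-1/\theta_2}\le4$, we deduce
\begin{equation}\label{eq:two}
g_2(y)\le C(1+c|y|^2)^{-n/(4\theta_2)},\qquad f_1\le(Cf_1)^{\theta_2}\,(f_1*f_2*f_2).
\end{equation}
Let $M=\max f_1$ and $l=\lfloor1/(2\theta_2)\rfloor$, so that $1/4\le l\theta_2\le1/2$. Iterating the second inequality and applying Lemma \ref{lem:known}(ii), we get
\[
M\le(CM)^{l\theta_2}\|f_2^{*2l}\|_\infty\le C(CM)^{l\theta_2}.
\]
Thus $f_0,f_1\le C$, which completes the pointwise bounds.

Next fix an even integer $q\ge2$ and put $M_i=\int|x|^qf_i<\infty$. We claim that $M_i\le C\theta_i^{q/2}$. Choose $\delta>0$ with $n/(2\delta)>q+n$.

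Suppose that $\theta_2\le\delta$. Then \eqref{eq:two} gives $g_2(\sqrt{\theta_2}\,y)\le C(1+c\delta|y|^2)^{-n/(4\delta)}$, which proves the claim for $M_2$ and for the lower moments of $f_2$. By symmetry of $f_2$, the polynomial $\psi=(1+|x|^2)^{q/2}$ therefore satisfies $\psi*f_2*f_2\le(1+C\theta_2)\psi$. By \eqref{eq:two},
\[
f_1\big(1-\theta_2\log(Cf_1)\big)\le f_1*f_2*f_2 .
\]
Integrate against $\psi$ and use $f_1\le C(1+|x|)^{-n}$. This gives $\int f_1\psi\,(n\log(1+|x|)-C)\le0$, and so $M_1\le C$.

Suppose that $\theta_2>\delta$. Then \eqref{eq:sub} gives $f_i\le C|x|^{-n\delta}(f_i*f_j*f_j)$ for $|x|\ge1$. Hence $M_i\le L^q+CL^{-n\delta}(M_1+M_2)$ for all $L\ge1$, and a large $L$ proves the claim.

Since $\xi_i$ is radial with marginal $f_i$, we obtain $|\xi_i|=O_*(\sqrt{\theta_i})$, also for $i=0$. By \eqref{eq:power}, the Cauchy--Schwarz inequality, and the moment bounds,
\[
\E g_i(\xi_i)^{-1/2}=2N_i^{-n/4}\int f_i^{1/2}\le C.
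\]
As $V_i=\alpha g_i^\eps$ and $g_i\le C$, the last two estimates follow.
\end{IEEEproof}

\begin{lem}\label{lem:hess}
The radial function $w:=\eps+v_0(0)-v_0$ satisfies $0\le w'(r)\le C\min(r,1)\,w(r)$ for $r<R_0$. Consequently, $U_i=O_*(1)$ and $1/T_i=O_*(1)$ for $i=0,1,2$.
\end{lem}

\begin{IEEEproof}
We use a maximum principle in $\R^n$. Fix $z\in B_{R_0}$ and a unit vector $e$, and write $\partial=\partial_e$. Let $\E_z$ denote averaging in $x$ against $f_1(x)f_2(z-x)/f_0(z)$. Functions with index $1$ are evaluated at $x$, and those with index $2$ at $z-x$.

Up to a constant factor, $v_0(z+te)$ is the $L^m(dx)$ norm of $A_t=v_1(x+t\theta_1e)\,v_2(z-x+t\theta_2e)$. Therefore, at $t=0$,
\[
\frac{\partial^2v_0}{v_0}=\E_z\frac{\ddot A}{A}+(m-1)\operatorname{Var}_z\frac{\dot A}{A}\ge\sum_{i=1}^2\theta_i^2\,\E_z\frac{\partial^2v_i}{v_i}+2\eps^2\theta_1\theta_2\frac{\partial^2f_0}{f_0}.
\]
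Since $\partial^2f_0/f_0\ge m\,\partial^2v_0/v_0$, we obtain
\begin{equation}\label{eq:conv}
(1-2\eps\theta_1\theta_2)(-\partial^2v_0)\le v_0\sum_{i=1}^2\theta_i^2\,\E_z\frac{-\partial^2v_i}{v_i}.
\end{equation}

Put $\mu_i=v_0(z)\E_z[1/v_i]$. Hölder's inequality gives
\[
\mu_i\le\big[\theta_i^{-n/2}\min(1,\|f_j\|_\infty|B_{R_i}|)\big]^\eps .
\]
If $\theta_2\le\eps$, then \eqref{eq:phi} and $\phi_2(R_2)=\theta_1$ give $R_2^2\le C\theta_2/\eps$. Thus $\mu_2\le(C\eps^{-n/2})^\eps$ for all values of $\theta_2$. We conclude that, uniformly as $\eps\to0$,
\begin{equation}\label{eq:mu}
\mu_1\le1+C\eps\theta_2,\qquad\mu_2\le1+o(1),\qquad\theta_2(\mu_2-1)\le\theta_2(\theta_2^{-n\eps/2}-1)\le C\eps .
\end{equation}

By Lemma \ref{lem:size} and monotonicity, $f_1\ge c$ on $B_c$. So there is a fixed smooth bump $\chi$ with $0\le\chi\le f_1$, $\int\chi=c_0>0$, and $|\partial^2\chi|\le C_0f_1$. Let $\ell=v_0(0)\in[1,1+C\eps]$ and
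\[
\Lambda:=\sup_{z,e}\big\{-\partial_e^2v_0(z)-C_0(\ell-v_0(z))\big\}\ge0 .
\]
This is finite by \eqref{eq:conv} and \eqref{eq:mu}. Differentiating \eqref{eq:EL} on $B_{R_1}$ and $B_{R_2}$ gives
\begin{align*}
-\theta_1\partial^2v_1&\le\Lambda+C_0(\ell-\phi_1),\\
-\theta_2\partial^2v_2&=-\partial^2v_0*(f_1-\chi)+(\ell-v_0)*\partial^2\chi\le(1-c_0)\Lambda+2C_0(\ell-\phi_2).
\end{align*}
Here $\ell-\phi_i=\ell-1+\theta_i(1-v_i)$. The right hand side of \eqref{eq:conv} is thus at most
\begin{align*}
&\Lambda\big(\theta_1\mu_1+(1-c_0)\theta_2\mu_2\big)+C_0(\ell-1)(\theta_1\mu_1+2\theta_2\mu_2)+C_0\theta_1^2(\mu_1-v_0)+2C_0\theta_2^2(\mu_2-v_0)\\
&\qquad\le(1-c_0\theta_2/2)\Lambda+C_0(\theta_1^2+2\theta_2^2)(\ell-v_0)+C\eps\theta_2 ,
\end{align*}
where we used \eqref{eq:mu}. Since $\theta_1^2+2\theta_2^2\le1-\theta_2/2$, division by $1-2\eps\theta_1\theta_2$ gives $\Lambda\le(1-c_0\theta_2/4)\Lambda+C\eps\theta_2$. Hence $\Lambda\le C\eps$, and so $w''\le Cw$.

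As $w'\ge0$ and $w'(0)=0$, integration gives $w'\le Crw$ and $(w')^2\le Cw^2$. In particular $U_0\le Cw(\xi_0)/\eps=O_*(1)$. The remaining assertions follow from \eqref{eq:U} and $1/T_i=U_i/V_i$.
\end{IEEEproof}

Lemma \ref{lem:hess} bounds $I_\alpha(f_0)$ from above, and Lemma \ref{lem:omega} bounds it from below. After a dilation by a factor in $[c,C]$, which preserves the conclusions of Lemmas \ref{lem:size} and \ref{lem:hess}, we may assume from now on that $I_\alpha(f_0)=n$. By \eqref{eq:U} and \eqref{eq:means},
\begin{equation}\label{eq:norm}
\E U_i=\E[U_iT_i]=1,\qquad 1-\frac{I_\alpha(f_i)\sigma_2(f_i)}{n^2}=1-\E T_i=\E[(U_i-1)(T_i-1)].
\end{equation}

\subsection{Concentration of the Stein kernels}

For a nondecreasing function $\varphi$, let $\mathcal D_\varphi(s,t)=(s-t)(\varphi(s)-\varphi(t))\ge0$. Subtracting \eqref{eq:V} from $(1+\eps\theta_j)\E[U_0T_i\mid\xi_i]=(1+\eps\theta_j)V_i$ gives
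\[
\E\big[U_0\{T_i-T_0+\eps\theta_j(T_i-T_j)\}\mid\xi_i\big]=\alpha\theta_j(V_i-1).
\]
Multiply by $\varphi(T_i)/\theta_j$, take expectations, and sum over $i$. The terms containing $\eps$ on the left add up to $\eps\E[U_0\mathcal D_\varphi(T_1,T_2)]\ge0$. Moreover, $\sum_i\E[U_0\varphi(T_0)(T_i-T_0)]/\theta_j=0$ by \eqref{eq:T}. Therefore
\begin{equation}\label{eq:master}
\frac{\E[U_0\mathcal D_\varphi(T_1,T_0)]}{\theta_2}+\frac{\E[U_0\mathcal D_\varphi(T_2,T_0)]}{\theta_1}\le\alpha\sum_{i=1}^2\E[(V_i-1)\varphi(T_i)].
\end{equation}
We use this for indicators, polynomials, and $\varphi(t)=1-1/t$. All terms are then integrable, because each $T_i$ is bounded and $1/T_i=O_*(1)$.

\begin{lem}\label{lem:conc}
For $i=0,1,2$, we have $T_i-1=O_*(\eps)$, $U_i-1=O_*(\eps)$, and $1/U_i=O_*(1)$. Moreover,
\begin{equation}\label{eq:dir}
\E\big[(U_0-U_1)^2/U_1\big]\le C\eps^2\theta_2 .
\end{equation}
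\end{lem}

\begin{IEEEproof}
\emph{Step 1: upper tails.} Define $\varrho$ by $V_0(\varrho)=1/2$. By symmetry and Lemma \ref{lem:size}, $\PP(|\xi_i|>\varrho)\le2\PP(|\xi_0|>\varrho)\le1/4$. If $|x|>\varrho$, then at least half of the average defining $\phi_i(x)$ is taken outside $B_\varrho$, so $\alpha\phi_i(x)\le4/5$. By \eqref{eq:EL}, $V_i\le4/5$ on $\{|\xi_i|>\varrho\}$. Since $\E T_i\le C$, there is a constant $\tau_0$ with $\PP(T_i>\tau_0/2)\le1/4$.

Let $\tau\ge\tau_0$, $\varphi=1_{(\tau,\infty)}$, and $Q(\tau)=\PP(T_1>\tau)+\PP(T_2>\tau)$. Consider the event on which
\[
T_i>2\tau,\qquad T_j\le\tau/2,\qquad|\xi_1|,|\xi_2|\le\varrho,\qquad\angle(\xi_1,\xi_2)\ge2\pi/3 .
\]
The two radii and the angle are independent, so it has probability at least $c\,\PP(T_i>2\tau,|\xi_i|\le\varrho)$. On it we have $|\xi_0|\le\varrho$, hence $U_0\ge1/(2T_0)$. Considering $T_0\le\tau$ and $T_0>\tau$ separately, we find that $U_0\{\mathcal D_\varphi(T_1,T_0)+\mathcal D_\varphi(T_2,T_0)\}\ge1/4$ there. Thus \eqref{eq:master} gives
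\[
c\sum_i\PP(T_i>2\tau,|\xi_i|\le\varrho)\le C\eps Q(\tau)-\frac15\sum_i\PP(T_i>\tau,|\xi_i|>\varrho).
\]
Hence $Q(2\tau)\le C\eps Q(\tau)$. It follows that $T_i=O_*(1)$ and $\E(T_i-2^K\tau_0)_+\le C_K\eps^K$ for every integer $K\ge1$. By \eqref{eq:T}, both statements hold for $i=0$ too. Since also $\PP(V_0<1/2)\le C_K\eps^K$, we get
\begin{equation}\label{eq:lowU}
\PP(U_0<c_K)\le C_K\eps^K .
\end{equation}

\emph{Step 2: moments.} Let $p\ge2$ be even, $\varphi(t)=(t-1)^{p-1}$, and $a=\max_{i=1,2}\|T_i-1\|_p$. We have $\mathcal D_\varphi(s,t)\ge c|s-t|^p$. So \eqref{eq:master}, and \eqref{eq:lowU} with $K=2p$, give
\[
\|T_1-T_2\|_p^p\le C\eps a^{p-1}+C\eps^p .
\]
By independence, $\|T_2-\E T_1\|_p\le\|T_1-T_2\|_p$. By \eqref{eq:norm},
\[
|1-\E T_1|=|\E[U_2(T_2-\E T_1)]|\le C\|T_1-T_2\|_p .
\]
Thus $a\le C\|T_1-T_2\|_p$, and so $a\le C\eps$. The bound for $T_0$ follows from \eqref{eq:T}. The bounds for $U_i$ follow from $U_i=V_i/T_i$.

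\emph{Step 3: proof of \eqref{eq:dir}.} By Lemma \ref{lem:hess}, $|w(z)-w(z')|\le C|z-z'|(w(z)+w(z'))$ on $\R^d$. Resampling $\xi_2$ therefore gives $V_0-\E[V_0\mid\xi_1]=O_*(\eps\sqrt{\theta_2})$. By \eqref{eq:V}, $\E[V_0\mid\xi_1]-V_1=O_*(\eps\theta_2)$. Hence $V_0-V_1=O_*(\eps\sqrt{\theta_2})$.

In particular $\PP(V_0>2V_1)\le C\theta_2^2$, so this event contributes at most $C\eps^2\theta_2$ to \eqref{eq:dir}, by the Cauchy--Schwarz inequality. Outside it, the identity $T_1(U_0-U_1)=U_0(T_1-T_0)+V_0-V_1$ gives
\[
\frac{(U_0-U_1)^2}{U_1}\le4\,\frac{U_0(T_1-T_0)^2}{T_0T_1}+2\,\frac{(V_0-V_1)^2}{T_1V_1}.
\]
Both terms have expectation at most $C\eps^2\theta_2$. For the first, this is \eqref{eq:master} with $\varphi(t)=1-1/t$.
\end{IEEEproof}

\section{The Cramér--Rao product of the smaller summand}\label{sec:exp}

We now prove Proposition \ref{prop:key}. Let $\gamma$ be the standard Gaussian density on $\R^d$, and put
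\[
\zeta_i=\frac{\xi_i}{\sqrt{\theta_i}},\qquad u_i=\frac{U_i-1}{\eps},\qquad t_i=\frac{T_i-1}{\eps},\qquad H(z)=\frac{d-|z|^2}{2}.
\]
By \eqref{eq:norm}, the left hand side of \eqref{eq:key} equals $\eps^2\E[u_2t_2]$.

\begin{lem}\label{lem:gauss}
For $i=0,1,2$, the density of $\zeta_i$ tends to $\gamma$ in $L^1$, and $\|u_i+t_i-H(\zeta_i)\|_p\to0$ for every $p<\infty$.
\end{lem}

\begin{IEEEproof}
Let $F_i(x)=\theta_i^{n/2}f_i(\sqrt{\theta_i}\,x)$. By Lemma \ref{lem:size} and monotonicity, $F_i\le C_q(1+|x|)^{-q}$ for all $q$. The density of $\zeta_i$ is $DF_i/2\pi$, and
\[
\int_{\R^d}|DF_i-F_i|=2\pi\,\E|1-T_i|\to0 .
\]
Every Helly limit of $F_i$ is thus a probability density on $\R^n$ that solves $DF=F$ distributionally for $r>0$. So $F_i(x)\to(2\pi)^{-n/2}e^{-|x|^2/2}$ for $x\ne0$, and the first assertion follows by dominated convergence.

Next, $\eps^{-1}\log V_i$ differs from $\log F_i(\zeta_i)$ by a constant. Hence, up to a constant, $(V_i-1)/\eps-H(\zeta_i)$ tends to zero in probability. This difference is $O_*(1)$ and its mean tends to zero, so it tends to zero in every $L^p$. Finally, $(V_i-1)/\eps=u_i+t_i+\eps u_it_i$.
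\end{IEEEproof}

By passing to subsequences, it suffices to treat the following two cases.

\subsection{The case $\theta_2$ bounded away from zero}

Regard $u_i,t_i$ as radial functions of $\zeta_i$, extended by zero. Let $\delta\to0$ be the total variation distance between the law of $(\zeta_1,\zeta_2)$ and $\gamma\otimes\gamma$. Truncate the six functions to $[-L,L]$, where $L\to\infty$ and $L^4\delta\to0$. The truncated functions, denoted by the same letters, are bounded in $L^4(\gamma)$. Truncating and passing to the Gaussian law change $\E[u_2t_2]$ by $o(1)$.

Test \eqref{eq:U} and \eqref{eq:T} against functions bounded by one. This shows that they hold for the truncated functions under the Gaussian law with errors that are $o(1)$ in $L^1(\gamma)$. By the $L^4$ bound, the errors are $o(1)$ in $L^2(\gamma)$. Under the Gaussian law, conditioning $\zeta_0$ on $\zeta_i$, or $\zeta_i$ on $\zeta_0$, acts as the Ornstein--Uhlenbeck operator $P_i$ with correlation $\sqrt{\theta_i}$. With Lemma \ref{lem:gauss}, we thus have in $L^2(\gamma)$
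\[
u_i=P_iu_0+o(1)\ \ (i=1,2),\qquad t_0=\theta_1P_1t_1+\theta_2P_2t_2+o(1),\qquad t_i=H-u_i+o(1)\ \ (i=0,1,2).
\]
The operator $P_i$ has eigenvalue $\theta_i^l$ on the radial Hermite polynomial of degree $2l$. In particular $P_iH=\theta_iH$. Eliminating all unknowns except $u_0$ gives
\[
(1-\theta_1P_1^2-\theta_2P_2^2)u_0=2\theta_1\theta_2H+o(1).
\]
For $l\ge1$, the eigenvalue $1-\theta_1^{2l+1}-\theta_2^{2l+1}$ is at least $3\theta_1\theta_2$, with equality for $l=1$. Also $\int u_0\gamma\to0$. Therefore
\[
u_0=\tfrac23H+o(1),\qquad u_2=\tfrac23\theta_2H+o(1),\qquad t_2=(1-\tfrac23\theta_2)H+o(1).
\]
Since $\int H^2\gamma=d/2$, this proves \eqref{eq:key}.

\subsection{The case $\theta_2\to0$}

Write $\theta=\theta_2$ and $W=U_0-U_1$. We must show that $\E[u_2t_2]=\theta(d/3+o(1))$.

\emph{Step 1: gradients.} For $|y|<\min(1,R_2)$,
\[
U_2(y)=\int U_0(z)p_1(z-y)\,dz\ge\int\min(U_0(z),1)\,\gamma(z-y)\,dz-\|p_1-\gamma\|_1 .
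\]
By Lemmas \ref{lem:conc} and \ref{lem:gauss}, $U_0\to1$ in $\gamma$-measure and $\|p_1-\gamma\|_1\to0$. So eventually
\begin{equation}\label{eq:U2}
U_2\ge1/2\quad\text{and}\quad T_2\le3\qquad\text{for }|y|<\min(1,R_2).
\end{equation}
Since $\PP(|\xi_2|\ge1)\le C_K\theta^K$ for every $K$, Lemma \ref{lem:conc} now gives
\begin{equation}\label{eq:W}
\mathcal W:=\E\frac{W^2}{U_1U_2}\le C\eps^2\theta .
\end{equation}
The density $p_i$ is a multiple of $f_i^{1-\eps}U_i$ and is $C^1$ on $\R^d$. Its score is
\[
\rho_i:=-\nabla\log p_i(\xi_i)=\frac{(1-\eps)\xi_i}{\theta_iT_i}-\frac{\nabla U_i}{U_i}.
\]
We now use a projection argument in the manner of Johnson and Barron \cite{JB}. Differentiating \eqref{eq:U}, and using that the scores are odd, we get
\begin{equation}\label{eq:grad}
\nabla U_i=\E[U_0\rho_j\mid\xi_i]=\E[W\rho_j\mid\xi_i].
\end{equation}
The quantities $G_i=\E[|\nabla U_i|^2/U_i]$ are finite. By the Cauchy--Schwarz inequality,
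\[
G_i\le\mathcal W\,\E[U_j|\rho_j|^2]\le C\eps^2\theta\,(\theta_j^{-1}+G_j).
\]
Solving these two inequalities, and then using $T_i-1=O_*(\eps)$, we obtain
\begin{equation}\label{eq:G}
G_i\le C\eps^2\theta_i,\qquad\E\big[U_i|\rho_i-\xi_i/\theta_i|^2\big]\le C\eps^2/\theta_i\qquad(i=1,2).
\end{equation}

\emph{Step 2: size of $u_2$.} We claim that
\begin{equation}\label{eq:u2}
\|u_2\|_{3/2}\le C\theta .
\end{equation}
Regard $u_2$ as a function of $r=|\zeta_2|$, and let $r_*=\min(1,R_2)/\sqrt\theta$. Under the measure $T_2\,d\PP$, the variable $r$ has density $\nu(r)=c\,r^{d-1}F_2(r)$. By the proof of Lemma \ref{lem:gauss}, eventually $r_*>1$ and $F_2(0)\le CF_2(1)$. By \eqref{eq:U2}, $-F_2'/F_2=r/T_2\ge r/3$ on $(0,r_*)$. Hence
\[
\int_0^r\nu\le C\nu(r)\quad(r\le1),\qquad\int_r^{r_*}\nu\le C\nu(r)\quad(1\le r<r_*).
\]
Integration by parts on each side of $r=1$, followed by the Cauchy--Schwarz inequality, gives
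\[
\int_0^{r_*}(u_2-u_2(1))^2\nu\le C\int_0^{r_*}(u_2')^2\nu\le C\theta\eps^{-2}G_2\le C\theta^2 ,
\]
where we used $T_2\le2/U_2$. As $1/T_2=O_*(1)$, Hölder's inequality yields $\|(u_2-u_2(1))1_{|\xi_2|<1}\|_{3/2}\le C\theta$. We also have $\|u_21_{|\xi_2|\ge1}\|_{3/2}\le C\theta$. Since $\E u_2=0$, it follows that $|u_2(1)|\le C\theta$, and \eqref{eq:u2} is proved.

By interpolation, $\|u_2\|_3\to0$. So Lemma \ref{lem:gauss} gives $\|t_2-H(\zeta_2)\|_3\to0$, and
\begin{equation}\label{eq:red}
\E[u_2t_2]=-\tfrac12\E[u_2|\zeta_2|^2]+o(\theta).
\end{equation}

\emph{Step 3: reduction to one number.} Define $\lambda$ by
\[
\E[W\,\xi_1\cdot\xi_2]=-d\eps\theta\lambda .
\]
By \eqref{eq:W}, $\lambda$ is bounded. From \eqref{eq:W}--\eqref{eq:G} and independence,
\[
\E[\xi_i\cdot\nabla U_i]=\E[W\,\xi_i\cdot\rho_j]=-\frac{d\eps\theta\lambda}{\theta_j}+O(\eps^2\theta_i)=-d\eps\theta_i(\lambda+o(1)).
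\]
On the other hand, \eqref{eq:stein} with $\Psi(x)=(U_i(x)-1)x$ gives
\[
\E[(U_i-1)|\zeta_i|^2]=d\,\E[(T_i-1)(U_i-1)]+\E[T_i\,\xi_i\cdot\nabla U_i].
\]
The first term on the right is $O(\eps^2\theta_i)$, by Lemma \ref{lem:conc} and \eqref{eq:u2}. In the second, replacing $T_i$ by $1$ costs $O(\eps^2\theta_i)$, by \eqref{eq:G}. Therefore
\begin{equation}\label{eq:lam}
\E[u_i|\zeta_i|^2]=-d\theta_i(\lambda+o(1))\qquad(i=1,2).
\end{equation}

\emph{Step 4: the value of $\lambda$.} Let $S=\theta_1T_1+\theta_2T_2-T_0$. By \eqref{eq:T},
\begin{equation}\label{eq:zero}
\E\big[U_0S\,(|\xi_1|^2+|\xi_2|^2+2\,\xi_1\cdot\xi_2)\big]=0 .
\end{equation}
By \eqref{eq:norm}, $\E T_j=1+O(\eps^2)$. Thus \eqref{eq:U}, \eqref{eq:V}, and Lemma \ref{lem:conc} give
\[
\E[U_0S\mid\xi_i]=\alpha\theta_j\big(\E[U_0T_j\mid\xi_i]-1\big)=\alpha\theta_j\big(U_i-1+O_*(\eps^2)\big).
\]
By \eqref{eq:lam}, the first two terms in \eqref{eq:zero} add up to $-d\eps\theta(\lambda+o(1))$. For the last term, symmetry gives
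\[
\E[U_0S\,\xi_1\cdot\xi_2]=\E[W(\theta_1T_1+\theta_2T_2)\,\xi_1\cdot\xi_2]-\E[V_0\,\xi_1\cdot\xi_2].
\]
The first expectation on the right is $-d\eps\theta\lambda+O(\eps^2\theta)$, by \eqref{eq:W}. For the second, apply \eqref{eq:stein} to $\xi_2$ with $\xi_1$ fixed. Since $\nabla V_0(z)=-\eps U_0(z)z$,
\[
\E[V_0\,\xi_1\cdot\xi_2]=-\eps\theta\,\E[T_2U_0\,\xi_1\cdot\xi_0]=-d\eps\theta(1+o(1)).
\]
Dividing \eqref{eq:zero} by $d\eps\theta$, we find $-\lambda+2(1-\lambda)=o(1)$, that is, $\lambda\to2/3$. Now \eqref{eq:red} and \eqref{eq:lam} give $\E[u_2t_2]=\theta(d/3+o(1))$. This completes the proof of Proposition \ref{prop:key}.

\section{Small summands at all orders above one}\label{sec:small}

In this section $\eps=\alpha-1>0$ is arbitrary and fixed, and constants may depend on it.

\subsection{The optimal first-order constant}

\begin{thm}\label{thm:small}
For every $n\ge1$ and $1<\alpha<\infty$,
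\[
\lim_{s\downarrow0}\ \inf\Big\{\frac{N_\alpha(X+Y)-N_\alpha(X)}{N_\alpha(Y)}:\ X,Y\text{ independent},\ 0<N_\alpha(Y)\le sN_\alpha(X)\Big\}=\omega_{\alpha,n}.
\]
\end{thm}

\begin{IEEEproof}
We begin with the upper bound. Let $X$ have a density $f\in C_c^\infty$, and let $Y=\sqrt t\,Y_*$ with $Y_*\sim\mathfrak f_\alpha$. Then $N(Y)=tb$, and the density of $X+Y$ is $f+\frac t2\Delta f+o(t)$ in $L^\alpha$. Integration by parts gives
\[
N(X+Y)=N(X)+\frac tnN(f)I_\alpha(f)+o(t).
\]
It remains to see that such $f$ approach the infimum in \eqref{eq:iso}. Given any admissible density, cut off and mollify its power of order $\alpha/2$ to obtain $0\le\psi\in C_c^\infty$. Then take $f$ proportional to the smooth function $(\psi e^{-\delta/\psi})^{2/\alpha}$ and let $\delta\downarrow0$.

For the lower bound we use a compactness argument of the type introduced by Bourgain, Brezis, and Mironescu \cite{BBM}. Consider a sequence of sums $X_k+\sigma_kY_k$ with $N(X_k)=N(Y_k)=1$ and $\sigma_k\to0$, along which the quotient tends to a finite limit $L$. By rearrangement, we may assume that the densities $f_k$ of $X_k$ and $g_k$ of $Y_k$ are decreasing. Let $h_k$ be the density of the sum. Write
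\[
B(x,y):=x^\alpha-y^\alpha-\alpha y^\eps(x-y)=\beta(x/y)\,(x^{\alpha/2}-y^{\alpha/2})^2 ,
\]
with $0/0$ read as $1$. The function $\beta$ is continuous and positive on $[0,\infty]$, and $\beta(1)=2\eps/\alpha$. Put
\[
\psi_k=f_k^{\alpha/2},\qquad q_{k,y}(z)=\frac{\psi_k(z+\sigma_ky)-\psi_k(z-\sigma_ky)}{2\sigma_k},\qquad\beta_{k,y}(z)=\min_\pm\beta\Big(\frac{f_k(z\pm\sigma_ky)}{h_k(z)}\Big).
\]
Pairing $y$ with $-y$, we obtain
\begin{equation}\label{eq:breg}
\frac{n\eps}{2}L+o(1)=\frac{\int f_k^\alpha-\int h_k^\alpha}{\sigma_k^2}=\iint g_k(y)\frac{B(f_k(z-\sigma_ky),h_k(z))}{\sigma_k^2}\,dz\,dy\ge\iint g_k(y)\,\beta_{k,y}\,q_{k,y}^2\,dz\,dy .
\end{equation}

The autocorrelation of $\psi_k$ is decreasing, so $\|q_{k,y}\|_2$ is a nondecreasing function of $|y|$. Since $\|g_k\|_\alpha=1$, we have $\PP(|Y_k|>c)\ge1/2$. Thus \eqref{eq:breg} bounds $\|q_{k,y}\|_2$ for $|y|\le c$. By the triangle inequality, $\|\psi_k(\cdot+a)-\psi_k\|_2\le C(|a|+\sigma_k)$ for all $a\in\R^n$. Also $\psi_k\le C|x|^{-n\alpha/2}$. By the Kolmogorov--Riesz theorem, a subsequence converges in $L^2$ to a radial function $\psi\in H^1$ with $\|\psi\|_2=1$ and $\int\psi^{2/\alpha}\le1$. The density proportional to $\psi^{2/\alpha}$ has entropy power at most $1$, so \eqref{eq:iso} gives
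\[
\tfrac4\alpha\|\nabla\psi\|_2^2\ge r_{\alpha,n}.
\]

For each $y$, the functions $q_{k,y}$ converge weakly in $L^2$ to $y\cdot\nabla\psi$, whose squared norm is $|y|^2\|\nabla\psi\|_2^2/n$. Together with \eqref{eq:breg} and the monotonicity in $|y|$, this shows that $(g_k)$ is tight. Along a subsequence, $g_k$ converges almost everywhere to a probability density $g$ with $N(g)\ge1$. By \eqref{eq:moment}, $\sigma_2(g)\ge n/b$.

The functions $h_k$ and $f_k(\cdot\pm\sigma_ky)$ converge in $L^\alpha$ to $\psi^{2/\alpha}$. So the bounded functions $\beta_{k,y}$ tend to $2\eps/\alpha$ locally in measure on $\{\psi>0\}$. Outside this set $\nabla\psi=0$ almost everywhere. Weak lower semicontinuity in $z$ and Fatou's lemma in $y$ turn \eqref{eq:breg} into
\[
\frac{n\eps}2L\ge\frac{2\eps}{\alpha}\cdot\frac{\|\nabla\psi\|_2^2}{n}\,\sigma_2(g)\ge\frac{\eps\,r_{\alpha,n}}{2b}.
\]
Hence $L\ge\omega$.
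\end{IEEEproof}

\subsection{Applications to sums of several random vectors}

\begin{cor}\label{cor:many}
Let $X,Y_1,\dots,Y_k$ be independent random vectors in $\R^n$, and consider the inequality
\[
N_\alpha(X+Y_1+\dots+Y_k)\ge N_\alpha(X)+c\sum_{l=1}^kN_\alpha(Y_l).
\]
\textup{(i)} If $1<\alpha<\alpha_n$, it holds with $c=\omega_{\alpha,n}$.

\textup{(ii)} If $1<\alpha<\infty$ and $0<c<\omega_{\alpha,n}$, there is $s=s(\alpha,n,c)>0$ such that it holds whenever $\max_lN_\alpha(Y_l)\le sN_\alpha(X)$.
\end{cor}

\begin{IEEEproof}
Add the summands one at a time and apply Theorem \ref{thm:main} or Theorem \ref{thm:small}. In (ii), the size condition persists because each partial sum has entropy power at least $N_\alpha(X)$.
\end{IEEEproof}

Part (ii) places no restriction on the total $\sum_lN_\alpha(Y_l)$. To recover \eqref{eq:WY}, let the $Y_l$ be independent copies of $\sqrt{t/k}\,Y_*$, where $Y_*\sim\mathfrak f_\alpha$. Their entropy powers add up to $tb_{\alpha,n}$, and their sum converges in law to $\sqrt tZ$. If $X$ has a density in $L^\alpha$, the densities of the full sums converge in $L^\alpha$. Letting $k\to\infty$, and then $c\uparrow\omega_{\alpha,n}$ in part (ii), gives \eqref{eq:WY} with its sharp constant.

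\section{Concluding remarks}\label{sec:concl}

In each dimension, we have determined the optimal constant in the one-sided Rényi EPI for orders in an interval $(1,\alpha_n)$. For all finite orders above one, we have determined it in the limit of a small summand. The constant is approached by pairs of two different shapes: the large summand is nearly extremal in \eqref{eq:iso}, and the small one is extremal in \eqref{eq:moment}.

We conjecture that \eqref{eq:main} holds for every $\alpha>1$, but we have not proved this. Our argument also does not show that $\alpha_n-1$ stays bounded away from zero as $n$ grows. Finally, $\omega_{\alpha,n}$ is defined for $n/(n+2)<\alpha<1$ as well. The maximum principle in Lemma \ref{lem:hess} does not apply in that range, and we leave it open.

\appendices
\section{Useful lemmas in proofs}

\begin{lem}\label{lem:known}
Let $f,g$ be probability densities on $\R^n$.

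\textup{(i)} (Riesz's rearrangement inequality; see \cite{WM}.) If $f^*,g^*$ are their symmetric decreasing rearrangements, then $\|f*g\|_\alpha\le\|f^**g^*\|_\alpha$ for $\alpha>1$.

\textup{(ii)} (Bobkov and Chistyakov \cite{BC}, at order $\infty$.) For every integer $k\ge1$, $\|f^{*k}\|_\infty\le(e/k)^{n/2}\|f\|_\infty$.
\end{lem}

\begin{lem}\label{lem:omega}
For $\alpha>1$, we have $r_{\alpha,n}\ge2\pi en/\alpha$ and $1/\alpha\le\omega_{\alpha,n}\le1$.
\end{lem}

\begin{IEEEproof}
Let $\hat f=f^\alpha/\int f^\alpha$. Then $I_\alpha(f)=I_1(\hat f)/\alpha$, and Jensen's inequality gives $N_1(\hat f)\le N_\alpha(f)$. Stam's inequality $N_1I_1\ge2\pi en$ \cite{stam} yields the bound on $r_{\alpha,n}$. Since $b_{\alpha,n}\le N_1(\mathfrak f_\alpha)\le2\pi e$, we get $\omega_{\alpha,n}\ge1/\alpha$. Finally, $I_\alpha(Z)=n$, so \eqref{eq:moment} gives $r_{\alpha,n}\le nN_\alpha(Z)\le nb_{\alpha,n}$.
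\end{IEEEproof}

\end{document}
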